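# Optimal kernel regression bounds under limited memory

Claude

*Autonomous unpublished manuscript*

## Abstract

When the latent function and the noise obey separate norm bounds, the tightest uncertainty bound for kernel regression is a Gaussian process (GP) bound optimized over the noise variance. The best variance changes as samples arrive, so the known formulas revisit the whole data set, even for kernels whose GP posterior is computed by a Kalman filter. We determine how much of the data must be remembered. No continuous recursion with finite memory returns the optimal bound. If the norm bounds may be inflated by a factor $1+\varepsilon$, then the least possible memory is that of $(1+o(1))\log^2(1/\varepsilon)/\pi^2$ Kalman filters, for streams of any length. It is attained by fusing a fixed bank of GPs through Loewner matrices. The order $\log^2(1/\varepsilon)$ is also necessary for each individual Matérn kernel. With $q$ noise constraints, the optimal order is $\log^{2q}(1/\varepsilon)$.

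## 1 Introduction

Deterministic uncertainty bounds certify a kernel-based estimate without distributional assumptions on the noise, which makes them useful in safe learning and control [Scharnhorst et al., 2023]. For energy-bounded noise, Lahr et al. [2025] express the tightest such bound as the infimum of a family of GP bounds indexed by the noise variance $\sigma^2$. Lahr et al. [2026] extend this formula to several ellipsoidal noise constraints.

In control, data arrive as a stream. For many kernels, a GP with a *fixed* noise variance can be updated in constant memory by a Kalman filter [Hartikainen and Särkkä, 2010]. The optimal bound, however, involves a continuum of such filters, and the relevant one depends on samples and test points that have not yet been seen. This raises a question that, to our knowledge, has not been studied: *is there a Kalman filter for the optimal bound, and if not, how much memory does tracking it require?*

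**Contribution.** We answer this question with matching upper and lower bounds, including the leading constant. First, for arbitrary kernels, we combine six numbers from each of $m$ fixed GPs into a valid bound that is optimal up to a relative inflation $O(e^{-\pi\sqrt{2m}})$ of the norm bounds (Theorem 1). Second, we show that the resulting recursion has asymptotically the least memory among all continuous recursions, whether or not they are built from GPs (Theorem 2). Finally, we find the order of the memory for a fixed Matérn kernel of half-integer smoothness (Proposition 1) and for several noise constraints (Theorem 3).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_G^2\doteq v^\top Gv$, and $e_j$ for the $j$-th unit vector. Logarithms are natural. The training inputs are $x_1,\dots,x_N$ and the test input is $x_{N+1}$. Dependence on the test input is suppressed.

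## 2 Problem set-up

We observe $y_i=f^{\rm tr}(x_i)+w^{\rm tr}(x_i)$ at distinct inputs, $i=1,\dots,N$.

**Assumption 1.** The functions $f^{\rm tr}$ and $w^{\rm tr}$ lie in the reproducing kernel Hilbert spaces of a positive-semidefinite kernel $k^f$ and a positive-definite kernel $k^w$, respectively. Both have norm less than $1$.

Other norm bounds $\Gamma_f,\Gamma_w$ are absorbed by rescaling the kernels. The kernels may take negative values. We call data *admissible* if they are consistent with Assumption 1.

Let $K$ and $W$ be the Gram matrices of $k^f$ and $k^w$ on the training inputs, and let $k\doteq[k^f(x_i,x_{N+1})]_{i=1}^N$. Choose $\Phi,\phi$ with $K=\Phi\Phi^\top$, $k=\Phi\phi$ and $k^f(x_{N+1},x_{N+1})=\|\phi\|^2$. By the representer theorem [Lahr et al., 2025, Lemma A.1], the optimal upper bound for norm bounds equal to $\gamma$ is

$$\overline f_\gamma=\max\big\{\phi^\top\theta:\ \Phi\theta+w=y,\ \|\theta\|\le\gamma,\ \|w\|_{W^{-1}}\le\gamma\big\}.\tag{1}$$

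The lower bound is minus the upper bound for the data $-y$, so we only treat (1). For a noise variance $t=\sigma^2>0$, put $G_t\doteq K+tW$ and

$$\mu_t\doteq k^\top G_t^{-1}y,\qquad \Sigma_t\doteq\|\phi\|^2-k^\top G_t^{-1}k,\qquad \rho_t\doteq y^\top G_t^{-1}y .$$

These are the GP posterior mean, the posterior variance and the data-fit term. Theorem 1 of Lahr et al. [2025] reads

$$\overline f_1=\inf_{t>0}\Big(\mu_t+\sqrt{(1+1/t-\rho_t)\,\Sigma_t}\Big).\tag{2}$$

We call a number $U$ **$\varepsilon$-optimal** if $\overline f_1\le U\le\overline f_{1+\varepsilon}$. Such a bound is always valid, and it loses no more than an overestimate of both norms by the factor $1+\varepsilon$ would. If the true norms are at most $1-\delta$, concavity of $\gamma\mapsto\overline f_\gamma$ shows that $U-\overline f_1$ is at most $\varepsilon/\delta$ times the width of the optimal interval.

For recursive estimation we use the standard model under which a single GP is a Kalman filter.

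**Assumption 2.** We have $W=I$. Each input $x_i$ comes with a *stage* $\mathsf s_i=(A_i,Q_i,c_i,\lambda_i)$, where $Q_i\succeq0$ and $\lambda_i\ge0$. The kernel $k^f$ is the covariance of

$$\xi_i=A_i\xi_{i-1}+Q_i^{1/2}u_i\in\mathbb R^p,\qquad f(x_i)=c_i^\top\xi_i+\sqrt{\lambda_i}\,v_i,\qquad \xi_0=0,\tag{3}$$

for independent standard normal $u_i,v_i$.

The randomness only serves to define the kernel. In (1), one takes $\theta=(u_i,v_i)_{i\le N+1}$. Assumption 2 covers Matérn kernels of smoothness $p-\frac12$ at increasing times [Hartikainen and Särkkä, 2010]. It also covers the rank-$p$-plus-diagonal kernels of sparse GP regression in any input dimension [Snelson and Ghahramani, 2006].

A **recursive estimator with memory $M$** starts from a fixed $h_0$, updates

$$h_i=T_i(h_{i-1},\mathsf s_i,y_i)\in\mathbb R^M,$$

and returns $U_N(h_N,\mathsf s_{N+1})$. The maps $T_i$ must be continuous on the arguments that can occur, which rules out packing the data into the digits of one real number. The maps $U_N$ are arbitrary. The estimator is $\varepsilon$-optimal if its output is so for every $N$, every admissible stream and every test stage. Our goal is to find the least memory $M_p(\varepsilon)$ of such an estimator.

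## 3 Recursive bounds for energy-bounded noise

Section 3.1 constructs a nearly optimal bound from finitely many GPs. Section 3.2 turns it into a recursion and shows that its memory cannot be improved.

### 3.1 Fused solution

Fix distinct variances $t_j=\sigma_j^2$ with $\sigma_j>0$, $j=1,\dots,m$, and define

$$S(t)\doteq\begin{bmatrix}\Sigma_t&\mu_t\\ \mu_t&-\rho_t\end{bmatrix},\qquad S_j\doteq S(t_j),\qquad \Pi\doteq\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

From the $j$-th GP we use only $S_j$ and the derivative $S'(t_j)$, six numbers in total. Let $L,H\in\mathbb R^{2m\times2m}$ have the $2\times2$ blocks

$$L_{ij}\doteq\frac{S_i-S_j}{t_i-t_j}\ \ (i\ne j),\qquad L_{jj}\doteq S'(t_j),\qquad H_{ij}\doteq\Pi S_j+S_i\Pi-S_i-t_jL_{ij}.$$

The matrix $L$ is the Loewner matrix of $S$. Both $L$ and $H$ are positive semidefinite (Lemma A.1). With $z=(z_1,\dots,z_m)$ and $z_j\in\mathbb R^2$, the **fused bound** is

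$$\widehat f\doteq\inf\Big\{\sum_je_2^\top S_jz_j+\|z\|_H+\|z\|_L:\ \sum_je_1^\top z_j=1\Big\}.\tag{4}$$

This is a second-order cone program whose size does not depend on $N$, and each feasible $z$ gives a valid bound. Its accuracy is governed by

$$B(\sigma)\doteq\prod_{j=1}^m\frac{\sigma_j-\sigma}{\sigma_j+\sigma},\qquad \zeta\doteq\sup_{\sigma>0}\ \min(\sigma,1/\sigma)\,|B(\sigma)|.\tag{5}$$

**Theorem 1.** *Let Assumption 1 hold. If $\zeta\le1/10$, then $\widehat f$ is $50\zeta^2$-optimal. Moreover, there are absolute constants $C,m_0$ such that, for each $m\ge m_0$, some choice of variances depending only on $m$ gives*

$$\overline f_1\le\widehat f\le\overline f_{1+\varepsilon},\qquad \varepsilon=Ce^{-\pi\sqrt{2m}},$$

*for all kernels, all admissible data sets and all test points.*

*Sketch of proof.* Problem (4) is the dual of (1), restricted to combinations of the weight vectors of the $m$ GPs. The dual optimizer has the same form as these vectors, but for an unknown variance $\sigma^2$. An explicit rational function approximates it with relative error $O(|B(\sigma)|)$, and this error enters the objective quadratically. If $\sigma$ is very large or very small, one of the two norm constraints carries little weight, which yields the factor $\min(\sigma,1/\sigma)$. The nodes of Ganelius [1976] make (5) root-exponentially small. The full proof is in Appendix A.

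### 3.2 Optimal memory

Under Assumption 2, the GP with variance $t$ is computed by the following Kalman filter, started at zero:

$$\begin{aligned}&\hat\xi^-=A_i\hat\xi,\qquad X^-=A_iXA_i^\top+Q_i,\qquad \mu=c_i^\top\hat\xi^-,\qquad \Sigma=c_i^\top X^-c_i+\lambda_i,\\ &\hat\xi\leftarrow\hat\xi^-+\frac{X^-c_i(y_i-\mu)}{\Sigma+t},\qquad X\leftarrow X^--\frac{X^-c_ic_i^\top X^-}{\Sigma+t},\qquad \rho\leftarrow\rho+\frac{(y_i-\mu)^2}{\Sigma+t}.\end{aligned}\tag{6}$$

After $N$ steps, $\rho=\rho_t$, and the first line applied to the test stage gives $\mu_t$ and $\Sigma_t$. The filter stores $(\hat\xi,X,\rho)$, which takes

$$d_p\doteq\tfrac12(p+1)(p+2)$$

numbers. Our main result measures the memory of the optimal bound in this unit.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $p\ge0$.*

1. *For $m\ge m_0$, there is a $Ce^{-\pi\sqrt{2m}}$-optimal recursive estimator with memory $2md_p$.*
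2. *Every $\varepsilon$-optimal recursive estimator with memory $M$ and $0\le\varepsilon\le1$ satisfies*

$$\varepsilon\ge\frac{e^{-\pi\sqrt{M/d_p}}}{864\,(1+M/d_p)}.$$

*In particular, no finite memory gives the exact bound, and*

$$M_p(\varepsilon)=(1+o(1))\;d_p\;\frac{\log^2(1/\varepsilon)}{\pi^2}\qquad(\varepsilon\to0).$$

*Sketch of proof.* For part 1, run (6) and its derivative with respect to $t$ at the variances of Theorem 1, and return (4).

Part 2 rests on the observation that *the future can make any variance the optimal one*. A later sample that consumes a suitable share of the noise energy moves the minimizer of (2) to a prescribed $t$. The estimator must therefore retain the data-fit term for all $t$ and all values of the state. We construct a family of streams, of dimension larger than $M$, on which these functions are well separated. By the Borsuk–Ulam theorem, two opposite members of the family leave the same memory. The full proof is in Appendix B.

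### 3.3 Special cases and extensions

**A fixed kernel.** Theorem 2 takes the worst case over all models (3). The same order of memory is already needed for any one stationary kernel that decays at infinity.

**Proposition 1.** *Let $W=I$, and let $k^f(x,x')=\kappa(|x-x'|)$ be a continuous kernel on $\mathbb R$ with $\kappa(0)>0$ and $\kappa(r)\to0$ as $r\to\infty$. Consider a recursive estimator with memory $M$ that receives pairs $(x_i,y_i)$ with $x_1<x_2<\cdots$. If it is $\varepsilon$-optimal for all admissible streams and all $x_{N+1}>x_N$, with $\varepsilon\le1$, then*

$$\varepsilon\ge\frac{e^{-\pi\sqrt M}}{864\,(1+M)}.$$

For the Matérn kernel of smoothness $p-\frac12$, the least memory thus lies between $1-o(1)$ and $d_p+o(1)$ times $\log^2(1/\varepsilon)/\pi^2$.

**Several noise constraints.** Following Lahr et al. [2026], replace the noise bound in Assumption 1 by $w^\top P_jw<1$, and that in (1) by $w^\top P_jw\le\gamma^2$, for $j=1,\dots,q$. We take the $P_j$ to be diagonal and positive semidefinite with a positive-definite sum. Their $i$-th diagonal entries arrive as part of stage $i$. Examples are $q$ sensors with separate energy budgets, or budgets over $q$ overlapping time windows.

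**Theorem 3.** *For fixed $p\ge0$ and $q\ge1$, the least memory of an $\varepsilon$-optimal recursive estimator with $q$ noise constraints is $\Theta(\log^{2q}(1/\varepsilon))$ as $\varepsilon\to0$.*

*Sketch of proof.* The GP quantities are analytic in a strip around the $q$ log-variances, and only a range of length $O(\log(1/\varepsilon))$ matters in each. Interpolation then needs $O(\log^2(1/\varepsilon))$ nodes per coordinate. The lower bound follows that of Theorem 2, with the separation obtained from a Mellin transform. The full proof is in Appendix C.

## 4 Related work and discussion

### 4.1 Cases with exact recursions

Bertsekas and Rhodes [1971] show that under one *joint* energy bound on all disturbances, the consistent states form an ellipsoid that a Kalman-type filter propagates exactly. This corresponds to a single $t$ in (2). For instantaneous bounds, they and Schweppe [1968] propagate outer ellipsoids instead.

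In linear regression [Fogel, 1979], the sums $\sum c_ic_i^\top$, $\sum c_iy_i$ and $\sum y_i^2$ determine $S(t)$ for every $t$, so memory $d_p$ is exact. The streams used for Theorem 2 differ from linear regression only by the diagonal terms $\lambda_i$. Separate budgets and a diagonal kernel component therefore suffice to rule out a finite exact recursion.

### 4.2 Comparison with existing bounds

The optimality of tuned regularization for inaccurate data goes back to Melkman and Micchelli [1979]; see also Beck and Eldar [2007], Foucart and Liao [2023] and Verbii [2026]. These results, like those of Scharnhorst et al. [2023] and Lahr et al. [2025, 2026], assume access to the whole data set. Fixing $\sigma$ or discarding samples keeps the bound valid in finite memory, but the cited works give no guarantee of near-optimality for either shortcut.

Banks of filters are a standard way to handle unknown hyperparameters [Waxman et al., 2026]. The obvious use of a bank here is to restrict the infimum in (2) to $m$ variances. This is much less accurate than (4). For example, take $N=1$, $y=0$, $f(x_1)=\xi$ and $f(x_2)=\xi+\sqrt\lambda\,v$, and let the prior variance of $\xi$ tend to infinity. The squared objective of (2) tends to $(1+\sqrt\lambda)^2+(t-\sqrt\lambda)^2/t$. Choosing $\sqrt\lambda\in[1,2]$ away from the nodes forces $\varepsilon=\Omega(m^{-2})$, whereas fusion gives $O(e^{-\pi\sqrt{2m}})$.

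### 4.3 Comparison with results from approximation theory

Several of our tools are classical. Loewner matrices are used in model reduction to form projected systems from samples of a transfer function [Mayo and Antoulas, 2007]. Fast approximation of a one-parameter family of linear systems from a few of its solutions is known for reduced-basis and rational Krylov methods [Maday et al., 2002; Knizhnerman et al., 2009]. Root-exponential rates for products such as (5) are due to Newman [1964] and Ganelius [1976]. The use of the Borsuk–Ulam theorem against continuous encoders follows DeVore et al. [1989].

What we add is the two-sided link to the regression problem. Optimality of the bound produces exactly the weight in (5), uniformly over kernels and data. Conversely, future samples can expose every feature of the past that this weight does not suppress. Together, these facts give the sharp constant in Theorem 2.

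### 4.4 Limitations

The upper bounds count real numbers and assume exact arithmetic. Loewner matrices are ill-conditioned, and we do not analyze rounding errors. For finite-state estimators we prove only a lower bound of order $\log^3(1/\varepsilon)$ bits (Appendix B.3). The recursion predicts at the next stage and does not smooth past values. Proposition 1 uses irregular sampling times, and regular sampling may need less memory. The leading constants for a fixed Matérn kernel and for $q\ge2$ are not determined.

## 5 Conclusions

The optimal kernel regression bound under energy-bounded noise has no finite-dimensional exact filter, but it can be tracked on streams of any length with memory polylogarithmic in the tolerance. Compared with a single GP, the memory grows by the factor $\log^2(1/\varepsilon)/\pi^2$, and asymptotically no continuous recursion does better. Each additional noise constraint multiplies the memory by another factor of order $\log^2(1/\varepsilon)$. A numerically stable form of the fusion rule is a natural next step.

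# Technical Appendix

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Proposition 1. Appendix C proves Theorem 3 and reuses Lemma B.1.

## A Proof of Theorem 1

Replacing $(\Phi,y)$ by $(W^{-1/2}\Phi,W^{-1/2}y)$ and $W$ by $I$ changes neither $S(t)$ nor $\overline f_\gamma$. We may therefore assume $W=I$.

### A.1 Dual formulation

Put $r(\nu)\doteq\phi-\Phi^\top\nu$. Dualizing the equality constraint of (1) and applying the minimax theorem over the two compact balls gives, for $\gamma\ge1$,

$$\overline f_\gamma=\inf_{\nu\in\mathbb R^N}J_\gamma(\nu),\qquad J_\gamma(\nu)\doteq\nu^\top y+\gamma\big(\|r(\nu)\|+\|\nu\|\big).\tag{A.1}$$

Define the affine space

$$\mathcal V\doteq\Big\{\sum_jG_{t_j}^{-1}(\alpha_jk-\beta_jy):\ \alpha,\beta\in\mathbb R^m,\ \sum_j\alpha_j=1\Big\}.$$

**Lemma A.1.** *The matrices $L,H$ are positive semidefinite, and $\widehat f=\inf_{\nu\in\mathcal V}J_1(\nu)$. In particular, $\widehat f\ge\overline f_1$.*

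*Proof.* Let $Y\doteq[k,-y]$, $V_j\doteq G_{t_j}^{-1}Y$ and $Z_j\doteq\phi e_1^\top-\Phi^\top V_j$. Then

$$Y^\top V_j=\|\phi\|^2\Pi-S_j.$$

The resolvent identity $G_{t_j}^{-1}-G_{t_i}^{-1}=(t_i-t_j)G_{t_i}^{-1}G_{t_j}^{-1}$ gives $V_i^\top V_j=L_{ij}$ for $i\ne j$. Differentiation gives the same for $i=j$. Using $k=Ye_1$ and $KV_j=Y-t_jV_j$, we obtain

$$Z_i^\top Z_j=\|\phi\|^2\Pi-\Pi Y^\top V_j-V_i^\top Y\Pi+V_i^\top Y-t_jL_{ij}=H_{ij}.$$

Thus $L$ and $H$ are Gram matrices.

Let $z_j=(\alpha_j,\beta_j)$ with $\sum\alpha_j=1$, and let $\nu=\sum V_jz_j$. Then $r(\nu)=\sum Z_jz_j$ and

$$\nu^\top y=\sum_j(\alpha_j\mu_{t_j}-\beta_j\rho_{t_j})=\sum_je_2^\top S_jz_j.$$

Hence the objective of (4) equals $J_1(\nu)$. ∎

### A.2 Approximation at an unknown variance

**Lemma A.2.** *Let $t=\sigma^2$ with $\sigma>0$, and suppose that $b\doteq|B(\sigma)|\in(0,1/5]$. There are real rational functions $R_1,R_2$ with denominator $\prod_j(\lambda+t_j)$ and numerators of degree at most $m$ such that*

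$$R_1(\infty)=R_2(0)=0,\qquad R_1(-t)=R_2(-t)=1,$$

*and, for all $\lambda\ge0$,*

$$(\lambda+t)R_1(\lambda)^2\le40b^2t,\qquad(\lambda+t)R_2(\lambda)^2\le40b^2\lambda.$$

*Proof.* Consider

$$\chi(z)\doteq\frac{B(z)-B(\sigma)}{\sigma-z}+\frac{B(-z)-B(\sigma)}{\sigma+z}.$$

This real rational function is even and vanishes at infinity. Its only possible poles are simple ones at $\pm\sigma_j$. As a function of $\lambda=-z^2$, it is therefore a polynomial of degree less than $m$ divided by $\prod_j(\lambda+t_j)$.

For $z=\mathrm i\sqrt\lambda$ we have $|B(\pm z)|=1$ and $|\sigma\pm z|=\sqrt{\lambda+t}$, so

$$\sqrt{\lambda+t}\,|\chi(z)|\le2(1+b).$$

The function $B$ maps the right half-plane into the unit disc. The Schwarz–Pick lemma thus gives $|B'(\sigma)|\le(1-b^2)/(2\sigma)$. Since $B(-\sigma)=1/B(\sigma)$,

$$|\chi(\sigma)|=\Big|\frac{1-b^2}{2\sigma B(\sigma)}-B'(\sigma)\Big|\ge\frac{(1-b^2)(1-b)}{2\sigma b}.$$

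Define $R_1(-z^2)\doteq\chi(z)/\chi(\sigma)$. Then

$$\sqrt{\lambda+t}\,|R_1(\lambda)|\le\frac{4\sigma b}{(1-b)^2}\le\frac{25}{4}\sigma b,$$

and $(25/4)^2<40$.

Now apply this construction to the nodes $1/\sigma_j$ and the point $1/\sigma$, which leaves $b$ unchanged. If $\widetilde R_1$ denotes the result, then $R_2(\lambda)\doteq\widetilde R_1(1/\lambda)$ has all the stated properties. ∎

**Lemma A.3.** *Let $\nu=G_t^{-1}(k-\beta y)$ with $\beta\in\mathbb R$, and suppose that $b\doteq|B(\sqrt t)|\le1/5$. Then there are $\nu_1,\nu_2\in\mathcal V$ with*

$$\|\nu_1-\nu\|_{G_t}^2\le40b^2t\,\|\nu\|^2,\qquad\|\nu_2-\nu\|_{G_t}^2\le40b^2\|r(\nu)\|^2.$$

*Proof.* If $b=0$, then $t$ is a node and $\nu\in\mathcal V$. Otherwise, put $R_3(\lambda)\doteq R_2(\lambda)/\lambda$, which is regular at $0$, and define

$$\nu_1\doteq\nu-R_1(K)\nu,\qquad\nu_2\doteq\nu+R_3(K)\Phi\,r(\nu).$$

The first estimate follows from Lemma A.2 and the spectral theorem. For the second, the nonzero eigenvalues of $\Phi^\top R_3(K)G_tR_3(K)\Phi$ have the form $(\lambda+t)R_2(\lambda)^2/\lambda$, where $\lambda>0$ is an eigenvalue of $K$. They are at most $40b^2$.

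It remains to show that both vectors lie in $\mathcal V$. Since $\Phi\,r(\nu)=G_t^{-1}(tk+\beta Ky)$, each has the form $g(K)k-\beta\,\tilde g(K)y$, where

$$g=\tilde g=\frac{1-R_1}{\lambda+t}\quad\text{for }\nu_1,\qquad\qquad g=\frac{1+tR_3}{\lambda+t},\quad\tilde g=\frac{1-R_2}{\lambda+t}\quad\text{for }\nu_2.$$

All numerators vanish at $\lambda=-t$ and are bounded at infinity. Each of these functions is therefore a linear combination of the fractions $1/(\lambda+t_j)$. In both cases, the coefficients of $g$ sum to $\lim_{\lambda\to\infty}\lambda g(\lambda)=1$. ∎

### A.3 Accuracy of the fused bound

If $\phi=0$, then $0\in\mathcal V$ and $\widehat f=\overline f_\gamma=0$. Assume $\phi\ne0$, so that $\|r(\nu)\|+\|\nu\|\ge c_0$ for some $c_0>0$ and all $\nu$. Set

$$\tau\doteq25\zeta^2\le\tfrac14,\qquad\gamma\doteq(1-40\zeta^2)^{-1/2}\in(1,\,1+30\zeta^2].$$

Then $\gamma(1+\tau/2)\le1+50\zeta^2$. For $a_f,a_w>0$ with $\tau\le a_f/a_w\le1/\tau$, define

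$$D(\nu,a_f,a_w)\doteq\nu^\top y+\gamma\Psi,\qquad\Psi\doteq\frac12\Big(\frac{\|r(\nu)\|^2}{a_f}+a_f+\frac{\|\nu\|^2}{a_w}+a_w\Big).$$

**The minimum of $D$.** Since $\Psi\ge\|r\|+\|\nu\|$, equation (A.1) gives $D\ge\overline f_1+(\gamma-1)\Psi$. Hence $\Psi$, $\nu$, $a_f$ and $a_w$ are bounded on each sublevel set of $D$. The inequality $2\Psi\ge c_0^2/(a_f+a_w)$ and the ratio constraint keep $a_f,a_w$ away from zero there. Thus $D$ attains its minimum.

For any $\nu$, the choice $a_f=\|r\|+\tau\|\nu\|$, $a_w=\|\nu\|+\tau\|r\|$ is allowed and gives $D\le J_{\gamma(1+\tau/2)}(\nu)$. Therefore

$$\min D\le\overline f_{1+50\zeta^2}.\tag{A.2}$$

**Approximation of the minimizer.** Let $(\nu,a_f,a_w)$ be a minimizer and put $t\doteq a_f/a_w$. Stationarity in $\nu$ gives $\nu=G_t^{-1}(k-a_fy/\gamma)$. By (5), the number $b=|B(\sqrt t)|$ satisfies

$$b^2\le\zeta^2\max(t,1/t)\le\zeta^2/\tau=1/25,$$

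so Lemma A.3 applies.

- If $t\ge1$, the ratio constraint allows $a_w$ to increase, so optimality implies $\|\nu\|\le a_w$. Then $\|\nu_1-\nu\|_{G_t}^2\le40\zeta^2t^2a_w^2=40\zeta^2a_f^2$.
- If $t<1$, it allows $a_f$ to increase, so $\|r(\nu)\|\le a_f$. Then $\|\nu_2-\nu\|_{G_t}^2\le40\zeta^2a_f^2/t=40\zeta^2a_fa_w$.

In either case, some $\hat\nu\in\mathcal V$ satisfies $\|\hat\nu-\nu\|_{G_t}^2\le(1-\gamma^{-2})\,a_f(a_f+a_w)$.

**Conclusion.** The function $D$ is quadratic in its first argument and stationary at $\nu$, so

$$D(\hat\nu,a_f,a_w)=\min D+\frac{\gamma}{2a_f}\|\hat\nu-\nu\|_{G_t}^2\le\min D+\frac{\gamma-\gamma^{-1}}2(a_f+a_w).$$

Applying $x\le\gamma x^2/(2a)+a/(2\gamma)$ to both norms in $J_1(\hat\nu)$ yields

$$J_1(\hat\nu)\le D(\hat\nu,a_f,a_w)-\frac{\gamma-\gamma^{-1}}2(a_f+a_w)\le\min D.$$

Together with Lemma A.1 and (A.2), this proves $\overline f_1\le\widehat f\le\overline f_{1+50\zeta^2}$.

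### A.4 Choice of the variances

We use Ganelius' theorem in the form of Tanaka et al. [2016, Theorem 4.2 with $r=1$], where the nodes are given explicitly. It provides an absolute constant $C_0$ and, for every sufficiently large $n$, points $a_1,\dots,a_n\in(0,1)$ with

$$\max_{0\le\sigma\le1}\ \sigma\prod_{l=1}^n\Big|\frac{\sigma-a_l}{\sigma+a_l}\Big|\le C_0e^{-\pi\sqrt n}.$$

Take $n=\lfloor m/2\rfloor$. Let the $\sigma_j$ be the $a_l$ and their reciprocals, together with $1$ if $m$ is odd. Each factor of $B$ has modulus at most one on $(0,\infty)$, and $|B(1/\sigma)|=|B(\sigma)|$. Hence $\zeta\le C_0e^{-\pi\sqrt n}$. Since $\zeta$ is continuous in the nodes, any coinciding nodes can be separated at the cost of a factor $2$. Thus $50\zeta^2\le Ce^{-\pi\sqrt{2m}}$, and $\zeta\le1/10$ for large $m$. ∎

## B Proof of Theorem 2

The update (6) is rational in $(\hat\xi,X,\rho,t)$, with denominator $\Sigma+t\ge t>0$. By the chain rule, the triple $(\hat\xi,X,\rho)$ and its $t$-derivative obey a continuous recursion in $2d_p$ variables. Given the test stage, they determine $S(t)$ and $S'(t)$. Part 1 therefore follows from Theorem 1.

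For part 2, we use the Borsuk–Ulam theorem: a continuous map from the unit sphere of a normed space of finite dimension greater than $M$ into $\mathbb R^M$ takes equal values at two antipodal points.

### B.1 The future selects the variance

We state the first lemma for $q$ noise constraints. For $\eta\in(0,\infty)^q$, let

$$\rho(\eta)\doteq\min\Big\{\|\theta\|^2+\sum_j\eta_jw^\top P_jw:\ \Phi\theta+w=y\Big\}.\tag{B.1}$$

In Theorem 2 we have $q=1$, $P_1=I$ and $\rho(1/t)=\rho_t$.

**Lemma B.1.** *Consider two streams of equal length, labelled $\pm$, each of which can be explained with $w=0$ and $\|\theta\|<1$. Fix $\eta$, and suppose that the minimizer $(\theta^+,w^+)$ of (B.1) for stream $+$ has energies $E_j\doteq\|w^+\|_{P_j}^2\in(0,1]$ for all $j$. Then there are a common continuation, which keeps both streams admissible, and a test stage for which $\overline f{}_1^{\,+}\le\overline f{}_\gamma^{\,-}$ implies*

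$$\rho^-(\eta)-\rho^+(\eta)\le(\gamma^2-1)\Big(1+\sum_j\eta_j\Big).\tag{B.2}$$

*Here $\rho^\pm$ refer to the streams before the continuation. In particular, if an $\varepsilon$-optimal estimator with $\varepsilon\le1$ has the same memory after both streams, then (B.2) holds with $3\varepsilon$ in place of $\gamma^2-1$.*

*Proof.* Append $q$ stages with $A=I$, $Q=0$, $c=0$ and $\lambda=0$. The $j$-th has output $\sqrt{1-E_j}$, weight $1$ in $P_j$ and weight $0$ in the other constraints. These outputs are pure noise. They consume energy $1-E_j<1$ from the $j$-th budget, so both streams remain admissible. Let the test stage have $c=0$ and $\lambda=1$. The test value is then a fresh coordinate $v$ of $\theta$.

For stream $+$, we have $\|\theta^+\|^2\le\rho^+(\eta)<1$. The pair $(\theta^+,w^+)$ extends to a feasible point for $\gamma=1$ with $v\ge0$ and

$$v^2=1-\|\theta^+\|^2=1-\rho^+(\eta)+\sum_j\eta_jE_j.$$

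For stream $-$, take any point that is feasible for $\gamma$, and let $(\theta,w)$ be its part on the original stages. It satisfies $\|\theta\|^2+v^2\le\gamma^2$ and $w^\top P_jw\le\gamma^2-1+E_j$. By (B.1),

$$v^2\le\gamma^2-\rho^-(\eta)+\sum_j\eta_j(\gamma^2-1+E_j).$$

Comparing the two displays gives (B.2).

Finally, equal memories lead to the same output $U$ after the continuation. Hence $\overline f{}_1^{\,+}\le U\le\overline f{}_{1+\varepsilon}^{\,-}$, and $(1+\varepsilon)^2-1\le3\varepsilon$. ∎

### B.2 Well-separated data-fit functions

**Lemma B.2.** *For every $n\ge1$ there are $\lambda_1,\dots,\lambda_n>0$ such that, for all $b\in\mathbb R^n$,*

$$\max_{t>0}\ \frac t{1+t}\,\Big|\sum_i\frac{b_i\min(\lambda_i,1)}{\lambda_i+t}\Big|\ \ge\ \frac{e^{-\pi\sqrt{n-1}}}{16}\max_i|b_i|.\tag{B.3}$$

*Proof.* Let $\omega(z)\doteq\min(z,1/z)^2$. Choose $z_1,\dots,z_n>0$ to maximize

$$\prod_i\omega(z_i)\prod_{i<j}\Big|\frac{z_i-z_j}{z_i+z_j}\Big|.$$

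These weighted Fekete points exist because $\omega$ vanishes at $0$ and at $\infty$, and they are distinct. Put $\lambda_i\doteq z_i^2$ and $B_i(z)\doteq\prod_{j\ne i}(z_j-z)/(z_j+z)$. We claim that

$$\omega(z_i)|B_i(z_i)|=\max_{z>0}\ \omega(z)|B_i(z)|\ge e^{-\pi\sqrt{n-1}}.\tag{B.4}$$

The equality holds by maximality, and the inequality is trivial for $n=1$. For $n>1$, average $\log(\omega|B_i|)$ over $\log z\in[-\ell,\ell]$. Since $\int_{\mathbb R}\log|\tanh(s/2)|\,ds=-\pi^2/2$, the average is at least $-\ell-(n-1)\pi^2/(4\ell)$. Taking $\ell=\frac\pi2\sqrt{n-1}$ proves (B.4).

The function

$$h(z)\doteq\Big(\frac z{1+z}\Big)^2\ \prod_j\frac{z_j-z}{z_j+z}\ \sum_i\frac{b_i\min(\lambda_i,1)}{\lambda_i-z^2}$$

is analytic on the closed right half-plane and vanishes at infinity. At $z=\pm\mathrm i\sqrt t$, its modulus is the expression maximized in (B.3). Moreover,

$$|h(z_i)|=\frac{|b_i|\min(\lambda_i,1)\,|B_i(z_i)|}{4(1+z_i)^2}\ge\frac{|b_i|}{16}\,\omega(z_i)|B_i(z_i)|.$$

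The maximum principle and (B.4) complete the proof. ∎

### B.3 Lower bound on the memory

**A family of streams.** Let $n\doteq\lfloor M/d_p\rfloor+1$. Take the $\lambda_i$ from Lemma B.2 and put $a_i\doteq\min(\lambda_i,1)/(12n)$. Consider tuples $\Theta=(\Theta_1,\dots,\Theta_n)$ of symmetric $(p+1)\times(p+1)$ matrices, with the norm $\max_i\|\Theta_i\|$. This space has dimension $nd_p>M$.

To each $\Theta$ in its unit ball, assign a stream of $n$ groups of $p+1$ stages. Set $A=I$ throughout, $Q=4I$ at the first stage and $Q=0$ afterwards. The state is then a constant $\xi$, which contributes $\|\xi\|^2/4$ to $\|\theta\|^2$. In group $i$, the diagonal term is $\lambda_i$, and the pairs $(c^\top,y)$ are the rows of $\big(a_i(2I+\Theta_i)\big)^{1/2}$. The stream depends continuously on $\Theta$.

With $\bar\xi\doteq(\xi,-1)$, the sum of the squared residuals $(y-c^\top\xi)^2$ over group $i$ is

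$$\mathcal E_i(\xi)=a_i\,\bar\xi^\top(2I+\Theta_i)\bar\xi .$$

For $\|\xi\|\le1$ we have $a_i\le\mathcal E_i(\xi)\le6a_i$, and therefore

$$0<\sum_i\mathcal E_i(\xi)\le\tfrac12,\qquad\sum_i\mathcal E_i(\xi)/\lambda_i\le\tfrac12.\tag{B.5}$$

Each such $\xi$ thus explains the stream with $w=0$ and $\|\theta\|^2\le3/4$. Minimizing (B.1) with $\eta=1/t$ for a fixed state $\xi$ gives

$$F(\xi,t)\doteq\frac{\|\xi\|^2}4+\sum_i\frac{\mathcal E_i(\xi)}{\lambda_i+t},$$

and the minimizer has noise energy $\sum_i\mathcal E_i(\xi)\,t^2/(\lambda_i+t)^2$.

**Two streams with the same memory.** By the Borsuk–Ulam theorem, there is a $\Theta$ of norm one such that the streams $\pm\Theta$ leave the same memory. Choose $i$ with $\|\Theta_i\|=1$.

There is a point $\xi^0$ with $\|\xi^0\|\le1$ and $|\bar\xi^{0\top}\Theta_i\bar\xi^0|\ge1/3$. Indeed, suppose this quadratic is bounded by $s$ on the unit ball. Evaluating it at $0$ and $\pm\xi$ bounds the upper-left, off-diagonal and corner blocks of $\Theta_i$ by $2s$, $s/2$ and $s$. Hence $\|\Theta_i\|\le3s$.

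Apply Lemma B.2 with $b_j=-\bar\xi^{0\top}\Theta_j\bar\xi^0/(6n)$. After exchanging the two streams if necessary, we find $t>0$ with

$$F^-(\xi^0,t)-F^+(\xi^0,t)\ge\Big(1+\frac1t\Big)\frac{e^{-\pi\sqrt{n-1}}}{288\,n}.\tag{B.6}$$

**Fixing the state.** Let $g>0$. Append to both streams the $p$ stages with $c=ge_l$, $\lambda=0$ and $y=g\xi_l^0$, for $l=1,\dots,p$. The memories remain equal, and $\xi^0$ still explains both streams with $w=0$. For the extended streams,

$$\rho_t^\pm=\min_\xi\ F^\pm(\xi,t)+g^2\|\xi-\xi^0\|^2/t .$$

A minimizer $\xi_g$ satisfies $g^2\|\xi_g-\xi^0\|^2/t\le F^\pm(\xi^0,t)-F^\pm(\xi_g,t)$. Since $F^\pm\ge0$, it follows that $\xi_g\to\xi^0$ as $g\to\infty$. The same inequality then shows that the penalty term tends to zero.

Consequently $\rho_t^\pm\to F^\pm(\xi^0,t)$. By (B.5), the noise energy of the minimizer tends to a number in $(0,\frac12]$. Lemma B.1 therefore applies for large $g$. Letting $g\to\infty$ and comparing with (B.6) gives

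$$3\varepsilon\ge\frac{e^{-\pi\sqrt{n-1}}}{288\,n}.$$

Since $n-1\le M/d_p$, part 2 follows. Combining both parts yields

$$\pi\sqrt{M_p(\varepsilon)/d_p}=\log(1/\varepsilon)+O(\log\log(1/\varepsilon)),$$

which is the asymptotic formula. ∎

*Remark (bits).* Continuity was used only to find the antipodal pair. Without it, the same argument shows that any two points of the unit ball with equal memories are at distance at most $1728\,n\varepsilon e^{\pi\sqrt{n-1}}$. For $n=\lfloor\log^2(1/\varepsilon)/(4\pi^2)\rfloor$ and small $\varepsilon$, this is less than $\varepsilon^{1/3}$. By volume comparison, the ball contains at least $\varepsilon^{-nd_p/3}$ points at mutual distance at least $\varepsilon^{1/3}$. Any $\varepsilon$-optimal finite-state estimator therefore needs $\Omega(d_p\log^3(1/\varepsilon))$ bits.

### B.4 Proof of Proposition 1

We simulate the streams of Appendix B.3 for $p=0$. These consist of $n=M+1$ stages $(\lambda_i,y_i)$, followed by the continuation of Lemma B.1, which is a single stage with $\lambda=0$.

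Given a stage $(\lambda,y)$, choose an integer $l$ with $l\kappa(0)>\lambda$. By the intermediate value theorem, there is $\Delta\ge0$ with $l(\kappa(0)-\kappa(\Delta))=\lambda$. Represent the stage by a block of $2l$ distinct inputs. Place $l$ of them within $1/r$ of some location, with outputs $y/\sqrt{2l}$. Place the others within $1/r$ of that location shifted by $\Delta$, with outputs $-y/\sqrt{2l}$. Arrange the blocks and then the test point from left to right, with gaps of at least $r$.

As $r\to\infty$, the Gram matrix converges to a block-diagonal one. In each limiting block, the output vector has norm $|y|$ and lies in the eigenspace of $\lambda$. An orthogonal change of coordinates turns the limit problem into the simulated one, with extra stages whose output is zero. These are met by $v=w=0$ and do not affect the bound. The limiting bounds are thus $\sqrt{\kappa(0)}$ times the simulated ones.

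For every $r$, the first $n$ blocks are admissible because $\|y\|^2\le\frac12$. The Borsuk–Ulam theorem gives unit vectors $\pm\Theta^r$ with equal memories after these blocks. Pass to a subsequence with $\Theta^r\to\Theta$. Choose the sign, the variance $t$ and the continuation for $\Theta$ as in (B.6) and Lemma B.1, and use them for every $r$.

Take the symmetric square root of the full Gram matrix as the factor in (1). The data of (1) then converge as $r\to\infty$. The feasible sets are convex and uniformly bounded, and the limit problems are strictly feasible. Hence the continued streams are admissible for large $r$, and their optimal values converge. The inequality $\overline f{}_1^{\,+}\le\overline f{}_{1+\varepsilon}^{\,-}$ holds for large $r$ and passes to the limit. Lemma B.1 and (B.6) now give the claim. ∎

## C Proof of Theorem 3

For $s\in\mathbb C^q$, write $e^s$ for the componentwise exponential and $\Lambda(s)\doteq1+\sum_je^{s_j}$.

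### C.1 Upper bound

For $\eta\in(0,\infty)^q$, run (6) with $t$ replaced at stage $i$ by $1/\sum_j\eta_j(P_j)_{ii}$. This returns $\mu(\eta)$, $\Sigma(\eta)$ and $\rho(\eta)$. If $\Sigma(\eta)=0$, then $\phi=0$ and the estimator returns $0$. Otherwise, for each candidate value $g\in\mathbb R$, let

$$\mathcal A_g\doteq\{(\theta,w):\ \Phi\theta+w=y,\ \phi^\top\theta=g\}.$$

Completing the square gives

$$N_g(\eta)\doteq\min_{\mathcal A_g}\Big(\|\theta\|^2+\sum_j\eta_jw^\top P_jw\Big)=\rho(\eta)+\frac{(g-\mu(\eta))^2}{\Sigma(\eta)}.$$

One filter therefore provides $\psi_g(s)\doteq N_g(e^s)/\Lambda(s)$ at one point $s$, for all $g$ at once. Put

$$V(g)\doteq\min_{\mathcal A_g}\ \max\{\|\theta\|^2,\ w^\top P_1w,\dots,w^\top P_qw\},$$

so that $\overline f_\gamma=\max\{g:V(g)\le\gamma^2\}$.

**Restriction to a box.** By Lagrange duality, $V(g)$ is the maximum, over probability weights on the $q+1$ quadratic forms, of the minimum of their weighted sum. This minimum is nonnegative and concave in the weights. Let $\delta\doteq\varepsilon/4$ and $\ell\doteq\log((q+1)/\delta)$. Mixing an optimal weight vector with a share $\delta$ of the uniform one shows that

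$$(1-\delta)V(g)\le\max_{[-\ell,\ell]^q}\psi_g\le\sup_{\mathbb R^q}\psi_g\le V(g).\tag{C.1}$$

**Analytic continuation.** Let $|\operatorname{Im}s_j|\le\pi/4$ for all $j$. For $x=(\theta,w)$ and $x'=(\theta',w')$, consider the complex bilinear form

$$\mathfrak a(x,x')\doteq\theta^\top\theta'+\sum_je^{s_j}w^\top P_jw'.$$

Let $\|\cdot\|_0$ be the norm defined by the same form at $\operatorname{Re}s$. Then

$$|\mathfrak a(x,x')|\le\|x\|_0\|x'\|_0,\qquad\operatorname{Re}\mathfrak a(x,\bar x)\ge\|x\|_0^2/\sqrt2.$$

In a real orthonormal basis of the direction space of $\mathcal A_g$, the matrix $T$ of $\mathfrak a$ is thus invertible, with $\|T^{-1}\|\le\sqrt2$. The stationary value of $\mathfrak a(x,x)$ on the complexification of $\mathcal A_g$ therefore extends $N_g(e^s)$ holomorphically.

Let $x_0$ be the minimizer at $\operatorname{Re}s$. The stationary value equals $\mathfrak a(x_0,x_0)-b^\top T^{-1}b$, where $b$ collects the values of $\mathfrak a(x_0,\cdot)$ on the basis and $\|b\|\le\|x_0\|_0$. Hence $|N_g(e^s)|\le(1+\sqrt2)N_g(e^{\operatorname{Re}s})$. Since $|\Lambda(s)|\ge\Lambda(\operatorname{Re}s)/\sqrt2$, we obtain $|\psi_g(s)|\le4V(g)$.

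**Interpolation.** We use two facts on Chebyshev interpolation of degree $n$ [Trefethen, 2013, Theorems 8.2 and 15.2]. If a function is analytic and bounded by $C'$ in the Bernstein ellipse with parameter $\varrho$, then the error is at most $4C'\varrho^{-n}/(\varrho-1)$. The Lebesgue constant is at most $1+\log(n+1)$.

The ellipse of $[-\ell,\ell]$ with $\varrho=1+\pi/(4\ell)$ lies in our strip. Interpolating one coordinate at a time, the tensor interpolant of $\psi_g$ on $[-\ell,\ell]^q$ has error at most

$$16\,q\,(1+\log(n+1))^{q-1}\frac{\varrho^{-n}}{\varrho-1}\,V(g).$$

This is at most $\delta V(g)$ for some $n=O_q(\ell^2)$.

Run one filter at each of the $(n+1)^q$ nodes, and let $\widehat V(g)$ be the maximum of the interpolant over the box. By (C.1),

$$(1-2\delta)V\le\widehat V\le(1+\delta)V.$$

Since $(1+\delta)/(1-2\delta)\le(1+\varepsilon)^2$ for $\varepsilon\le1$, the output $\sup\{g:\widehat V(g)\le1+\delta\}$ is $\varepsilon$-optimal. The memory is $d_p(n+1)^q=O(\log^{2q}(1/\varepsilon))$.

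### C.2 Lower bound

Let $\ell\ge2$ be an integer. Let $\mathcal G\doteq\{0,1/\ell,\dots,\ell-1/\ell\}^q$, which has $n=\ell^{2q}$ points, and suppose that $M\le n-2$.

Take $\Theta\in\mathbb R^{\mathcal G}$ with $\sum_a\Theta_a=0$ and $\|\Theta\|=1$. For each $a\in\mathcal G$, form a stage with $c=0$, $\lambda=1$, weight $e^{-a_j}$ in $P_j$, and output $y_a=\sqrt{(2+\Theta_a)/(6n)}$. Since $\|y\|^2=1/3$, the stream is explained with $w=0$ and $\|\theta\|<1$. At $\eta=e^s$, the minimizer of (B.1) has $w_a=y_a/\Lambda(s-a)$. Its energies lie in $(0,\frac13]$, and

$$\rho(e^s)=\sum_ay_a^2\Big(1-\frac1{\Lambda(s-a)}\Big).$$

By the Borsuk–Ulam theorem, some pair $\pm\Theta$ leaves the same memory. Put $G(s)\doteq\sum_a\Theta_a/\Lambda(s-a)$, so that $\rho^--\rho^+=G/(3n)$. Lemma B.1, applied in both orders, gives $|G|\le9n\varepsilon\Lambda$ on $\mathbb R^q$. Since $\Lambda(s-a)\ge e^{-\ell}\Lambda(s)$, we also have $|G|\le ne^\ell/\Lambda$. Let $\alpha\doteq1/(q+1)$. The geometric mean of these bounds, with weights $\alpha/4$ and $1-\alpha/4$, yields

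$$|G|\le9ne^\ell\varepsilon^{\alpha/4}\Lambda^{-(1-\alpha/2)}.\tag{C.2}$$

We now use Dirichlet's integral, in which $\Gamma$ is the gamma function:

$$\int_{\mathbb R^q}e^{z^\top s}\Lambda(s)^{-\beta}\,ds=\frac{\Gamma(\beta-\sum_jz_j)\prod_j\Gamma(z_j)}{\Gamma(\beta)}\qquad\Big(\operatorname{Re}z_j>0,\ \ \sum_j\operatorname{Re}z_j<\beta\Big).$$

Take $z_j=\alpha+\mathrm i\omega_j$. Because $q\alpha=1-\alpha<1-\alpha/2$, inequality (C.2) implies

$$\Big|\int e^{z^\top s}G(s)\,ds\Big|\le C_q\,ne^\ell\varepsilon^{\alpha/4}.\tag{C.3}$$

On the other hand, the integral equals

$$\Gamma\Big(1-\sum_jz_j\Big)\prod_j\Gamma(z_j)\ \sum_a\Theta_ae^{z^\top a}.$$

By Parseval's identity, the mean square of the last sum over $\omega\in[-\pi\ell,\pi\ell]^q$ is $\sum_a\Theta_a^2e^{2\alpha\sum_ja_j}\ge1$. Its modulus is therefore at least one for some $\omega$ in this cube.

All $q+1$ gamma factors have arguments with real part $\alpha$. Stirling's formula gives $|\Gamma(\alpha+\mathrm iu)|\ge c_qe^{-2|u|}$ for real $u$, with $c_q>0$. Thus the left side of (C.3) is at least $c_q^{q+1}e^{-4\pi q\ell}$ at this $\omega$. Since $n=\ell^{2q}$, it follows that $\varepsilon\ge e^{-C_q'\ell}$ for a constant $C_q'$.

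Finally, let $\ell$ be the largest integer strictly below $\log(1/\varepsilon)/C_q'$. For small $\varepsilon$, the assumption $M\le n-2$ then leads to a contradiction. Hence $M\ge\ell^{2q}-1=\Omega(\log^{2q}(1/\varepsilon))$. ∎
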